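# Eliminating Bias in Size Estimation of Connected Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

Connected subgraphs are a standard model for anomalies in networks, and the Maximum Likelihood Estimator (MLE) has been observed to overestimate their size. The usual correction estimates the size from a mixture model that ignores the graph. We show that the graph can instead be used to remove the bias entirely. We work in the normal means setting on any graph with $n$ vertices and bounded degree, with a known anomalous mean $\mu$ above a constant. We construct an estimator that is *exactly* unbiased for the size $k$ of every connected anomaly with $k\ge\log_2 n$, and whose variance is $O(k)$ regardless of $n$. On connected graphs of minimum degree three, this variance is minimax optimal up to a constant in both $k$ and $\mu$, even though every estimate of the anomalous set misclassifies $\Omega(k)$ vertices in the worst case at fixed $\mu$. Error of order $\sqrt k$ remains achievable when $\mu$ is unknown. Finally, we prove that $\sqrt{2\log(\Delta-1)}$ is the sharp threshold on $\mu$ for consistent size estimation over graphs of maximum degree $\Delta$.

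## 1 Introduction

A disease outbreak, a traffic jam and an altered biological pathway can each be modeled as a connected set of vertices on which the data have an elevated mean. Much of the theory for this model concerns *detecting* such a set [1, 2, 3]. Once an anomaly has been detected, one also wants to know how large it is.

The obvious answer is the size of the MLE, or scan statistic. Reyna et al. [4] observed that this answer is much too large for connected subgraphs, and Wang, Neill and Chen [5] found a related miscalibration in nonparametric scans. Chitra, Ding, Lee and Raphael [6] attributed the bias to the exponential number of connected sets that contain the anomaly. Their remedy, following [4], is to estimate the size with a Gaussian mixture model (GMM).

The MLE uses the graph and is biased. The GMM estimate of size discards the graph, and so it is exposed to the noise at all $n$ vertices, however small the anomaly is. This contrast raises two questions. (1) Can connectivity be used to estimate the size with no bias at all, and with a variance that depends only on the anomaly? (2) How strong must the signal be before the size can be estimated at all?

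In this work we answer both questions for graphs of bounded degree. The proofs are in the Appendix.

First, we construct an exactly unbiased estimator of the indicator vector of a connected anomaly. Summing its coordinates estimates the size $k$ with variance $O(k)$, at a signal strength that does not grow with $n$ (Theorem 1). We prove a matching lower bound for all estimators, biased or not (Theorem 2), and we extend the $\sqrt k$ rate to an unknown mean (Theorem 3). Thus unbiasedness costs only a constant factor for connected anomalies. For unstructured anomalies it forces a variance of order $n$ (Proposition 1).

Next, we locate the threshold for size estimation (Theorem 4). Above $\sqrt{2\log(\Delta-1)}$, the size of every connected anomaly with $k\gg\log n$ can be estimated consistently on every graph of maximum degree $\Delta$. Below this value, there are graphs on which polynomially large anomalies cannot be sized to within any given constant factor.

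## 2 Background: Connected Anomalies and Size Estimation

### 2.1 Problem Formulation

Let $G=(V,E)$ be a known graph with $n\ge2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. A set of vertices is *connected* if it induces a connected subgraph. We write $\partial D$ for the vertices outside $D$ that have a neighbor in $D$, $d(\cdot,\cdot)$ for graph distance, and $\Phi$ for the standard normal CDF. We use the model of [6].

**Anomalous Subset Distribution (ASD).** For $A\subseteq V$ and $\mu>0$, we write $\mathbf X\sim\mathrm{ASD}(A,\mu)$ if the $X_v$ are independent with $X_v\sim N(\mu z_v,1)$, where $z=\mathbf 1_A$.

**ASD Size Estimation Problem.** Given $\mathbf X\sim \mathrm{ASD}(A,\mu)$ and a family containing $A$, estimate $k=|A|$.

Let $L=\lceil\log_2n\rceil$. We consider two anomaly families:

- $\mathcal C_G$, the nonempty connected sets.
- $\mathcal U_G$, the sets all of whose connected components have at least $L$ vertices. This family contains the empty set, every connected set of size at least $L$, and all unions of such sets. It therefore allows any number of simultaneous anomalies.

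Estimators may be randomized. Except in Section 3.3, they may depend on $\mu$.

### 2.2 Estimating Size without Structure

The guarantee in [6, Theorem 3] is that the GMM estimates $k$ to within $\sqrt{n\log n}$ when $k$ is proportional to $n$ and $\mu\ge C\sqrt{\log n}$ for a large constant $C$. At that signal strength, thresholding recovers $A$ exactly with high probability. Our interest is in fixed $\mu$, where individual vertices cannot be classified reliably.

At fixed $\mu$, methods that ignore the graph meet a barrier at $k\approx\sqrt n$. The unbiased estimator $\sum_vX_v/\mu$ has variance $n/\mu^2$. For the sum of an arbitrary $k$-sparse mean vector, the minimax squared error is of order $k^2\log(1+n/k^2)$ [7].

Small bias is also known to be expensive in sparse models [8, 9]. The following special case of the Hammersley–Chapman–Robbins bound (see [9, Theorem 2.5]) shows this for the ASD.

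**Proposition 1.** *Let $B_1,\dots,B_m$ be disjoint subsets of $V\setminus A$ of size $\ell\ge1$. If $\widehat k$ is unbiased for the size at each of the anomalies $A,A\cup B_1,\dots,A\cup B_m$, then under $\mathrm{ASD}(A,\mu)$,*
$$\operatorname{Var}(\widehat k)\ge \frac{m\ell^2}{e^{\mu^2\ell}-1}.$$

Taking $\ell=1$, an estimator that is unbiased for all subsets of $V$ has variance at least $(n-k)/(e^{\mu^2}-1)$.

The proposition also explains the minimum component size in $\mathcal U_G$. Suppose an estimator on a path graph is unbiased for the empty set and for all intervals of length $\lfloor(\log n)/(2\mu^2)\rfloor$. For large $n$, its variance at $A=\varnothing$ is then at least $\sqrt n/2$. So a minimum size of order $\log n$ is necessary for Theorem 1 below.

## 3 Removing Bias using Connectivity

For a sufficiently large absolute constant $C_0$, define
$$\mu_\Delta=\sqrt{2\log\Delta}+C_0\sqrt{\log\log\Delta}.$$

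**Theorem 1.** *Let $\mu\ge\mu_\Delta$. There is an estimator $\widehat z\in\mathbb R^V$, computable in $n^{O(\log\Delta)}$ arithmetic operations, such that for every $A\in\mathcal U_G$ and every $a\in[-1,1]^V$,*
$$\mathbb E[\widehat z\,]=\mathbf 1_A\qquad\text{and}\qquad \operatorname{Var}\Big(\sum_v a_v\widehat z_v\Big)\le C\Delta^6\,\Phi(-\mu/2)\,(|A|+1),$$
*where $C$ is an absolute constant. In particular, $\widehat k=\sum_v\widehat z_v$ is exactly unbiased for $|A|$ and satisfies this variance bound.*

Other choices of $a$ estimate the overlap of $A$ with a fixed region, or a weighted size such as the affected population. Averaging over random signs $a_v$ shows that $\mathbb E\|\widehat z-\mathbf 1_A\|_2^2$ obeys the same bound.

### 3.1 An Unbiased Anomaly Estimator

Suppose we have independent unbiased estimates $\xi_v$ of the bits $z_v$. Then $f(\xi)$ is unbiased for $f(z)$ whenever $f$ is a multilinear polynomial. We may therefore subtract from $\xi_v$ any multilinear polynomial that vanishes on the anomaly family.

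For a connected set $D$ with $|D|<L$, the indicator that $D$ is a component of $A$ is such a polynomial. Far from $A$, subtracting these indicators cancels almost all of the noise. Inside $A$, however, their variances can grow exponentially with $|D|$. We therefore use a pilot estimate to decide where to subtract them. Errors in the pilot affect the variance but not the mean.

Let $\lambda=6\log\Delta$ and $c_0=10^{-4}$.

**Step 1: Threshold.** Set $Y_v=\mathbf 1\{X_v>\tau\}$, where $\tau=\mu/2+(\log\Delta)/\mu$.

**Step 2: Draw pilot labels.** Obtain $\widetilde Y$ from $Y$ by independently changing each $1$ to $0$ with probability $1/(16\lambda)$, and each $0$ to $1$ with probability $c_0/(2\Delta)$. Call $v$ *dark* if $\widetilde Y_v=0$, and let $q(K)$ be the number of dark vertices in a set $K$.

**Step 3: Find trusted vertices.** Call a nonempty connected set $K$ *good* if
$$q(K)-1\le\frac{|K|-1}{\lambda}.\tag{1}$$
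A *chain* is a sequence $K_0\subset K_1\subset\dots\subset K_j$ of good sets with $|K_0|=1$ and $|K_{i+1}|\le3|K_i|$. A vertex $x$ is *trusted* if some chain has $K_0=\{x\}$ and $|K_j|\ge L$. Let $T$ be the set of trusted vertices. Call a connected set $D$ *certified* if $|D|\ge L$ or $D$ meets $T\cup\partial T$.

**Step 4: Debias.** For $i,b\in\{0,1\}$, let $p_i(b)$ be the value of $\mathbb P(Y_v=1\mid\widetilde Y_v=b)$ when $z_v=i$. Define
$$\xi_v=\frac{Y_v-p_0(\widetilde Y_v)}{p_1(\widetilde Y_v)-p_0(\widetilde Y_v)},\qquad f_v(y)=y_v-\sum_{\substack{D\ni v\text{ connected}\\ \text{and uncertified}}}\ \prod_{x\in D}y_x\prod_{x\in\partial D}(1-y_x),\tag{2}$$
and output $\widehat z_v=f_v(\xi)$.

Given $\widetilde Y$, the polynomial $f_v$ is fixed and the $\xi_v$ are independent with means $z_v$. Every component of $A\in\mathcal U_G$ is certified, so
$$\mathbb E[\widehat z_v\mid\widetilde Y]=f_v(z)=z_v.\tag{3}$$
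This proves unbiasedness. The variance bound is proved in Appendix A.

Several ingredients are known. The formula for $\xi_v$ is the Rogan–Gladen correction [10]. Selecting with $\widetilde Y$ and estimating with the law of $Y$ given $\widetilde Y$ is the Bernoulli data fission of Leiner et al. [11]. Evaluating a multilinear polynomial at $\xi$ inverts the noise operator of Boolean analysis [12]. Our contribution is the choice of pilot and polynomial, and the proof that together they keep the variance proportional to $|A|$.

### 3.2 Optimality

The next result applies to graphs of minimum degree three, which are the graphs singled out in [6] as having a biased MLE.

**Theorem 2.** *Let $G$ be connected with minimum degree at least $3$. Let $\mu>0$ and $4\le m\le n$, and let $\mathcal S=\{A\in\mathcal C_G: m/4\le|A|\le m\}$. For every size estimator $\widehat k$ and every set estimator $\widehat A$,*
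$$\max_{A\in\mathcal S}\mathbb E(\widehat k-|A|)^2\ge\frac{m}{24}\Phi(-\mu/2),\qquad \max_{A\in\mathcal S}\mathbb E|\widehat A\triangle A|\ge\frac m{12}\Phi(-\mu/2).$$

Suppose $m\ge4L$ and $\mu\ge\mu_\Delta$. By Theorems 1 and 2, the minimax squared error for the size is of order $m\Phi(-\mu/2)$ on every such graph, with constants depending only on $\Delta$. An unbiased estimator attains this rate. At fixed $\mu$, the size can thus be estimated to within $O(\sqrt m)$, although $\Omega(m)$ vertices must be misclassified.

### 3.3 Unknown Mean

When $\mu$ is unknown, exact unbiasedness is incompatible with finite variance. Indeed, finite variance at one value of $\mu$ makes $\mu\mapsto\mathbb E_{A,\mu}\widehat k$ an entire function. If this function equals $|A|$ on an interval, then it equals $|A|$ at $\mu=0$, where the law of the data does not depend on $A$. The $\sqrt k$ rate can nevertheless be retained.

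**Theorem 3.** *Fix $\Delta$. There is an estimator $\widehat k$, not depending on $\mu$, such that*
$$\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup\ \mathbb P\Big(\big|\widehat k-|A|\big|>x\sqrt{|A|}\Big)=0.$$
*The supremum is over all $n$-vertex graphs of maximum degree at most $\Delta$, all nonempty $A\in\mathcal U_G$, and all $\mu\ge\mu_\Delta+1$.*

## 4 Relating the Estimation Threshold to the Maximum Degree

We now determine how small $\mu$ can be if we ask only for a small relative error.

**Theorem 4.** *Fix $\Delta\ge3$ and $\mu>0$.*

*(a) Suppose $\mu>\sqrt{2\log(\Delta-1)}$. There are constants $C,\kappa>0$ and an estimator $\widetilde k$ with the following property. For every graph of maximum degree at most $\Delta$, every $A\in\mathcal C_G$ of size $k>\log n$, and every $t>0$,*
$$\mathbb P\left(\Big|\frac{\widetilde k}{k}-1\Big|>t\Big(\frac{\log n}{k}\Big)^{\kappa}\right)\le\frac Ct+\frac2n.$$

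*(b) Suppose $\mu<\sqrt{2\log(\Delta-1)}$, and let $H>1$. There are a constant $c>0$ and a sequence of complete $(\Delta-1)$-ary trees with $n\to\infty$ on which every estimator satisfies*
$$\max_{A\in\mathcal C_G:\ |A|\ge n^c}\mathbb P\big(\widehat k\notin[\,|A|/H,\ H|A|\,]\big)\ge\tfrac12-o(1).$$

Arias-Castro, Candès, Helgason and Zeitouni [1] showed that $\sqrt{2\log2}$ is the threshold for detecting a path from the root of a binary tree. Part (b) uses the same likelihood ratio martingale, although our hard anomalies are easy to detect. Part (a) shows that no other graph or anomaly shape requires a stronger signal than the tree does.

Since $\mu_\Delta\sim\sqrt{2\log(\Delta-1)}$ as $\Delta\to\infty$, the condition in Theorem 1 is sharp to first order. Across a window of width $O(\sqrt{\log\log\Delta})$, the worst case passes from having no constant-factor estimate to having an unbiased estimate with error $O(\sqrt k)$.

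## 5 Conclusion

On graphs of bounded degree, connectivity allows the size of an anomaly to be estimated with no bias and with optimal variance. This is impossible for unstructured anomalies.

Three questions remain. First, we do not know whether the $\sqrt k$ rate holds for all $\mu>\sqrt{2\log(\Delta-1)}$. Second, our constants are large and we report no experiments, so a practical version of the estimator would be valuable. Because (3) holds for any rule that builds $T$ from $\widetilde Y$, one can use a faster pilot without introducing bias. Third, the factor $\Delta^6$ is not optimized, and networks with hubs call for a bound in terms of a quantity other than the maximum degree.

## Appendix A: Proof of Theorem 1

Fix $A\in\mathcal U_G$. In this appendix, $C$ denotes an absolute constant that may change from line to line. We use the standard fact that a given vertex lies in at most $(e\Delta)^{t-1}$ connected sets of size $t$ [13].

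### A.1 Preliminary Lemmas

Let $\delta=\Phi(\tau-\mu)$ and $\beta=10^5\lambda\delta$, and define
$$s_v=\begin{cases}\beta,&\text{if }v\in A\text{ or }\widetilde Y_v=1,\\ \beta/\Delta,&\text{otherwise.}\end{cases}$$

**Lemma 1.** *If $C_0$ is large enough, then $\delta\le10^{-9}\lambda^{-3}$ and $\delta\le(\Delta+1)\Phi(-\mu/2)$. Moreover,*
$$\mathbb P(Y_v=0)\le\delta\ \text{ for }v\in A,\qquad \mathbb P(Y_v=1)\le\delta/\Delta\ \text{ for }v\notin A,\tag{4}$$
*and $\operatorname{Var}(\xi_v\mid\widetilde Y)\le s_v$.*

*Proof.* Let $\sigma=\mu-\tau$. Then
$$\sigma=\frac{\mu^2-2\log\Delta}{2\mu}\ge\frac{\mu-\sqrt{2\log\Delta}}2,$$
so $\delta\le e^{-\sigma^2/2}\le(\log\Delta)^{-C_0^2/8}$. Since $\log\Delta\ge\log3>1$, the first bound follows. The second holds because $\tau$ minimizes $x\mapsto\Phi(x-\mu)+\Delta\Phi(-x)$, whose value at $\mu/2$ is $(\Delta+1)\Phi(-\mu/2)$.

Let $\varphi$ be the normal density. We have $\Delta\varphi(\tau)=\varphi(\sigma)$ and $\tau\ge\sigma$, and the ratio $\Phi(-x)/\varphi(x)$ is decreasing. Hence $\Phi(-\tau)\le\delta/\Delta$, which gives (4).

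Finally,
$$\mathbb P(Y_v\ne z_v\mid\widetilde Y_v=b)\le\frac{\mathbb P(Y_v\neq z_v)}{\mathbb P(Y_v=z_v,\ \widetilde Y_v=b)}.$$
For $(z_v,b)=(1,0),(1,1),(0,1),(0,0)$, the right side is at most $32\lambda\delta$, $4\delta$, $4\delta/c_0$ and $4\delta/\Delta$, respectively. In particular, $p_1(b)-p_0(b)\ge1/2$. The conditional variance of $\xi_v$ is therefore at most four times the corresponding bound, and this is at most $s_v$. ∎

The next lemma bounds the second moment of a polynomial in $\xi$ by an expectation over binary inputs. Given $\widetilde Y$, let $\omega\in\{0,1\}^V$ have independent coordinates with
$$\mathbb P(\omega_v\ne z_v\mid\widetilde Y)=\frac{2s_v}{1+4s_v}.$$
The vector $\omega$ is used only in the analysis. The pairs $(\widetilde Y_v,\omega_v)$ are independent across $v$.

**Lemma 2.** *Condition on $\widetilde Y$. Let $g$ be a multilinear polynomial whose values on $\{0,1\}^V$ are computed by a decision tree that queries the set $Q(y)$ on input $y$. Then*
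$$\mathbb E\,g(\xi)^2\le\mathbb E\Big[g(\omega)^2\prod_{v\in Q(\omega)}(1+4s_v)\Big].$$

*Proof.* We may assume that no coordinate is queried twice. We use induction on the depth, the constant case being trivial. Let $v$ be the first query, and let $g_0$ and $g_1$ be the restrictions of $g$ to $y_v=z_v$ and $y_v=1-z_v$. Then $g=g_0\pm(y_v-z_v)(g_1-g_0)$, so
$$\mathbb Eg(\xi)^2\le\mathbb Eg_0(\xi)^2+s_v\,\mathbb E\big(g_1(\xi)-g_0(\xi)\big)^2\le(1+2s_v)\,\mathbb Eg_0(\xi)^2+2s_v\,\mathbb Eg_1(\xi)^2.$$
The two coefficients on the right equal $1+4s_v$ times the probabilities of $\omega_v=z_v$ and $\omega_v\ne z_v$. Applying the induction hypothesis to the two subtrees completes the proof. ∎

**Lemma 3.** *A tree with $m\ge2$ edges is the union of two subtrees that share exactly one vertex and have at least $m/3$ edges each.*

*Proof.* This is the usual centroid argument. At a centroid, every branch has at most $\lfloor(m+1)/2\rfloor\le2m/3$ edges. If some branch has at least $m/3$ edges, take it as one subtree. Otherwise, add branches until their total first reaches $m/3$, at which point it is below $2m/3$. The remaining branches form the other subtree. ∎

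**Lemma 4.** *(a) Every good set is the last member of a chain.*

*(b) Every $x\in T\setminus A$ lies in a connected set $P_x\subseteq V\setminus A$ that satisfies $q(P_x)\le1+3|P_x|/\lambda$ and that either is adjacent to $A$ or has size at least $L$.*

*Proof.* (a) Singletons are always good, which settles sets of size at most two. Let $K$ be good with $|K|\ge3$. Apply Lemma 3 to a spanning tree of $K$, and let $K',K''$ be the two vertex sets. Then
$$(|K'|-1)+(|K''|-1)=|K|-1,\qquad (q(K')-1)+(q(K'')-1)\le q(K)-1.$$
So one of the two sets satisfies (1). It is a proper subset of $K$ of size at least $|K|/3$, and the claim follows by induction.

(b) Take a chain witnessing that $x$ is trusted. If the chain avoids $A$, let $P_x$ be its last member. Otherwise, let $K_i$ be its first member that meets $A$, and let $P_x$ be the component of $x$ in $K_i\setminus A$. Then $P_x$ is adjacent to $A$ and contains $K_{i-1}$. Hence $q(P_x)\le q(K_i)\le1+|K_i|/\lambda\le1+3|P_x|/\lambda$. ∎

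### A.2 Main Lemmas

Call a vertex $v$ *active* if $v\in A$, or $\widetilde Y_v=1$, or $\omega_v=1$. By (4) and the bound $\beta\le10^{-4}\lambda^{-2}$,
$$\begin{aligned}
\mathbb P(v\text{ dark})&\le\delta+\frac1{16\lambda}\le\frac1{8\lambda}&&(v\in A),\\
\mathbb P(v\text{ active and dark})&\le\frac{2\beta}\Delta\le\frac1{8\lambda\Delta}&&(v\notin A),\\
\mathbb P(v\text{ active})&\le\frac{\delta+c_0/2+2\beta}\Delta\le\frac{c_0}\Delta&&(v\notin A).
\end{aligned}\tag{5}$$

For an input $y\in\{0,1\}^V$, call $v$ *open* if $y_v=1$. A *cluster* is a connected component of the open vertices. By (2), $f_v(y)$ is the indicator that $v$ lies in a certified cluster.

Let $G'$ be either $G$ or $G$ with one vertex deleted, and fix an ordering of $V$. The *search from $x$ in $G'$* proceeds as follows. Start with $D=\{x\}$. While $D$ is uncertified and has an unqueried $G'$-neighbor outside $D$, query the first such vertex, and add it to $D$ if it is open.

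The search treats $x$ as open and determines whether the cluster of $x$ in $G'$ is certified. If the cluster is uncertified, the search finds all of it. Certification always refers to the sets $T$ and $\partial T$ in $G$.

**Lemma 5.** *Let $M$ be the number of active vertices queried by a given search on input $\omega$. Then $\mathbb P(M\ge m)\le3\lambda e^{-m/(2\lambda)}$ for every integer $m\ge0$.*

*Proof.* Assume $m\ge1$. Run the search without the certification test, revealing $(\widetilde Y_v,\omega_v)$ whenever $v$ is queried. Stop when $m$ active vertices have been queried or no query remains. In the first case, let $K_m$ consist of $x$ and these $m$ vertices. This process does not consult $T$. Since open vertices are active, $K_m$ is connected.

Suppose $M\ge m$. Then $K_m$ exists and is disjoint from $T$. Indeed, the actual search only queries neighbors of uncertified sets, and an uncertified set neither meets $T$ nor is adjacent to it. It therefore suffices to bound the probability that $K_m$ exists and avoids $T$.

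**Case 1: $K_m$ avoids $A$.** By (5) and a union bound over connected sets containing $x$, this case has probability at most $(e\Delta)^m(c_0/\Delta)^m\le e^{-m}$.

**Case 2: $K_m$ meets $A$.** For $m<j\le L-1$, form $K_j$ from $K_{j-1}$ by adding and revealing the first vertex of $A\cap\partial K_{j-1}$. Such a vertex exists because $K_{j-1}$ has fewer than $L$ vertices and meets a component of $A$ of size at least $L$. It has not been revealed before, because every revealed vertex of $A$ lies in $K_{j-1}$. Note that $|K_j|=j+1$.

If all the sets $K_j$ with $m\le j\le\max(m,L-1)$ are good, then they extend the chain given by Lemma 4(a) to size at least $L$. In that event $K_m$ contains a trusted vertex. So it remains to bound the probability that some $K_j$ is not good.

Let $\pi_v=1/(8\lambda)$ for $v\in A$ and $\pi_v=1/(8\lambda\Delta)$ otherwise. By (5) and the inequality $1+(e-1)\pi_v\le e^{2\pi_v}$, the process
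$$\exp\Big(\sum_{v\text{ revealed}}\big(\mathbf 1\{v\text{ active and dark}\}-2\pi_v\big)\Big)$$
is a nonnegative supermartingale that starts at $1$.

When $K_j$ is formed, at most $j$ vertices of $A$ and at most $\Delta j$ other vertices have been revealed. Thus $2\sum\pi_v\le j/(2\lambda)$. If $K_j$ is not good, then $K_j\setminus\{x\}$ contains more than $j/\lambda$ dark vertices, all of them active and revealed. The supermartingale then exceeds $e^{j/(2\lambda)}$, so the maximal inequality gives
$$\mathbb P(K_j\text{ is formed and is not good})\le e^{-j/(2\lambda)}.\tag{6}$$

Summing (6) over $j\ge m$ and adding Case 1 gives at most $(2\lambda+2)e^{-m/(2\lambda)}\le3\lambda e^{-m/(2\lambda)}$. ∎

Let $g_u(y)$ be the indicator that the cluster of $u$ is certified after $y_u$ is set to $1$.

**Lemma 6.** *For every integer $1\le r\le L$,*
$$\sum_{u:\ d(u,A)\ge r}\mathbb P(g_u(\omega)=1)\le C\Delta^2(k+1)2^{-r}.$$

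*Proof.* Suppose $u\notin A$ and $g_u(\omega)=1$. We claim that $u$ lies in a connected set $P\subseteq V\setminus A$ such that

1. $P$ is adjacent to $A$ or $|P|\ge L$, and
2. $P$ has at most $2+3|P|/\lambda$ inactive vertices.

Let $D$ be the component of $u$ in $(\{u\}\cup\{v:\omega_v=1\})\setminus A$. Every vertex of $D\setminus\{u\}$ is active. If $D$ satisfies property 1, take $P=D$. Otherwise $D$ is the whole cluster of $u$ and $|D|<L$. Since $D$ is certified, some $x\in T$ lies in $D\cup\partial D$, and $x\notin A$. Take $P=D\cup P_x$, with $P_x$ from Lemma 4(b). Inactive vertices are dark, so the claim follows.

If $d(u,A)\ge r$, then property 1 forces $t=|P|\ge r$. Since $n\le2^t$ for $t\ge L$, the number of connected sets of size $t$ with property 1 is at most
$$\big(k\Delta+n\mathbf 1\{t\ge L\}\big)(e\Delta)^{t-1}\le(k+1)(2e\Delta)^t.$$
By (5), a fixed such set has property 2 with probability at most
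$$2^t\Big(\frac{c_0}\Delta\Big)^{t-2-3t/\lambda}\le\Big(\frac\Delta{c_0}\Big)^2\Big(\frac{2\sqrt{ec_0}}\Delta\Big)^t,$$
where we used $3/\lambda\le1/2$ and $\Delta^{3/\lambda}=\sqrt e$. Each set accounts for at most $t$ vertices $u$, and $4e\sqrt{ec_0}<1/4$. The sum in the lemma is therefore at most $C\Delta^2(k+1)\sum_{t\ge r}t4^{-t}$, which gives the result. ∎

### A.3 Proof of Theorem

Unbiasedness is (3). For the running time, a chain can be stopped at its first member of size at least $L$. So $T$ can be found by dynamic programming over connected sets with fewer than $3L$ vertices. There are $n^{O(\log\Delta)}$ such sets, and they include all the sets in (2).

For the variance, let $F=\sum_va_vf_v$, and let $F_u$ be its partial derivative in $y_u$. Given $\widetilde Y$, expand $F(\xi)$ in the orthogonal monomials $\prod_{v\in S}(\xi_v-z_v)$. This gives the Efron–Stein bound
$$\operatorname{Var}(F(\xi)\mid\widetilde Y)\le\sum_us_u\,\mathbb E[F_u(\xi)^2\mid\widetilde Y].$$
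By (3), the conditional mean of $F(\xi)$ is constant. Hence
$$\operatorname{Var}F(\xi)\le\beta\sum_u\mathbb EF_u(\xi)^2.\tag{7}$$

**Bounding one derivative.** On binary inputs, $F_u$ is the change in $F$ caused by opening $u$. Opening $u$ merges it with the adjacent clusters of $G-u$, and connected supersets of certified sets are certified. So on $\{0,1\}^V$,
$$F_u=a_ug_u+\sum_{w\sim u}g_uh_{u,w}.\tag{8}$$
Here $h_{u,w}(y)=\sum_{v\in D}a_v$ if $w$ lies in an uncertified cluster $D$ of $G-u$ and is the first neighbor of $u$ in $D$. Otherwise $h_{u,w}(y)=0$. Replacing each term of (8) by its multilinear extension gives an identity of polynomials.

Each term is computed by a decision tree. For $a_ug_u$, run the search from $u$ in $G$. For $g_uh_{u,w}$, also query $w$ and run the search from $w$ in $G-u$. Let $R_u$ be one plus the largest value of $M$ among these at most $\Delta+1$ searches on input $\omega$.

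A search that queries $M$ active vertices ends with $|D|\le M+1$, so it makes at most $\Delta(M+1)$ queries. Inactive vertices have $s_v=\beta/\Delta$, so the $s_v$ over its queries sum to at most $2\beta(M+1)$. Each of our decision trees therefore has $\sum_{v\in Q(\omega)}s_v\le5\beta R_u$, and its output has absolute value at most $g_u(\omega)R_u$. Lemma 2 and the Cauchy–Schwarz inequality give
$$\mathbb EF_u(\xi)^2\le(\Delta+1)^2\,\mathbb E\big[g_u(\omega)R_u^2e^{20\beta R_u}\big].\tag{9}$$

**Summing over vertices.** By Lemma 5, $\mathbb P(R_u>m)\le C\lambda\Delta e^{-m/(2\lambda)}$. We use this bound for the at most $k\Delta^r$ vertices with $d(u,A)<r$, and Lemma 6 for the others. For $1\le r\le L$, we obtain
$$\sum_u\mathbb P(g_u(\omega)=1,\ R_u>m)\le C(k+1)\big(\lambda\Delta^{r+1}e^{-m/(2\lambda)}+\Delta^22^{-r}\big).$$
The same inequality holds for $r>L$, because then $n\le\Delta^r$ and Lemma 5 alone suffices.

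Choose $r=1+\lfloor m/\lambda^2\rfloor$. Then $\Delta^r\le\Delta e^{m/(6\lambda)}$, so the right side is at most $C\lambda\Delta^2(k+1)e^{-m/(2\lambda^2)}$. Since $20\beta\le1/(4\lambda^2)$,
$$\sum_u\mathbb E\big[g_u(\omega)R_u^2e^{20\beta R_u}\big]\le C\lambda\Delta^2(k+1)\sum_{m\ge0}(m+1)^2e^{-m/(4\lambda^2)}\le C\lambda^7\Delta^2(k+1).$$

Combining this with (7) and (9) gives $\operatorname{Var}F(\xi)\le C\lambda^8\Delta^4\delta\,(k+1)$. The theorem follows from $\lambda^8\le C\Delta$ and $\delta\le(\Delta+1)\Phi(-\mu/2)$. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Assume the variance is finite. Let $\Lambda_i$ be the likelihood ratio of $\mathrm{ASD}(A\cup B_i,\mu)$ to $\mathrm{ASD}(A,\mu)$. Under $\mathrm{ASD}(A,\mu)$, the $\Lambda_i$ are independent, with mean $1$ and variance $e^{\mu^2\ell}-1$. Unbiasedness gives $\operatorname{Cov}(\widehat k,\Lambda_i)=\ell$. The result follows from Bessel's inequality. ∎

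*Proof of Theorem 2.* A connected graph of minimum degree at least $3$ has a spanning tree with at least $n/4+2$ leaves [14]. Start from such a tree. While the current tree has more than $m$ vertices, split it using Lemma 3. Every leaf remains a leaf of one of the two parts. We can therefore always keep a part with at least a quarter as many leaves as edges.

We end with a tree whose vertex set $S$ satisfies $m/3+1\le|S|\le m$ and which has at least $m/12$ leaves. Let $W$ consist of $\lceil m/12\rceil$ of these leaves. Every set $A$ with $S\setminus W\subseteq A\subseteq S$ belongs to $\mathcal S$.

Choose $A$ uniformly among these sets. Given $\mathbf X$, the bits $z_v$ for $v\in W$ are independent. Let $r_v$ be their posterior means. The Bayes error for each bit is $\mathbb E\min(r_v,1-r_v)=\Phi(-\mu/2)$, which gives the second bound. The Bayes risk for the size is
$$\sum_{v\in W}\mathbb E\,r_v(1-r_v)\ge\tfrac12|W|\,\Phi(-\mu/2),$$
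which gives the first. ∎

## Appendix C: Proof of Theorem 3

We use Gaussian data fission [11]. Let $\rho\in(0,1)$, and let $\mathbf W$ be an independent standard normal vector. Then
$$\mathbf X^{(1)}=\rho\mathbf X+\sqrt{1-\rho^2}\,\mathbf W,\qquad \mathbf X^{(2)}=\sqrt{1-\rho^2}\,\mathbf X-\rho\mathbf W\tag{10}$$
are independent samples from $\mathrm{ASD}(A,\mu_1)$ and $\mathrm{ASD}(A,\mu_2)$, where $\mu_1=\rho\mu$ and $\mu_2=\sqrt{1-\rho^2}\,\mu$.

Take $\rho=\mu_\Delta/(\mu_\Delta+1)$. Then $\mu_1\ge\mu_\Delta$, and $\mu_2$ is bounded away from zero. All $O_P$ statements below are uniform in $G$, $A$ and $\mu$ as $n\to\infty$. Note that $k\ge L\to\infty$.

**Locating the anomaly.** Compute $T$ from $\mathbf X^{(1)}$ by Steps 1–3, using the threshold for the mean $\mu_\Delta$. The inequalities (4) and (5) still hold, and hence so do Lemmas 5 and 6. Since $g_u=1$ for $u\in T$, Lemma 6 with $r=1$ gives $|T|=O_P(k)$.

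For $v\in A$, choose nested connected sets $\{v\}=K_0\subset\dots\subset K_{L-1}\subseteq A$ with $|K_j|=j+1$. The argument for (6) applies to these sets. Together with Lemma 4(a), it gives
$$\mathbb P\big(d(v,T\cap A)>m\big)\le3\lambda e^{-m/(2\lambda)}\qquad(1\le m<L).$$
By Markov's inequality, with probability at least $1-6\lambda e^{-m/(2\lambda)}$, at least half of $A$ lies within distance $m$ of $T\cap A$. In that case $|T\cap A|\ge k/(2\Delta^{m+1})$. Thus $k/|T\cap A|=O_P(1)$.

**Estimating the mean.** Define
$$\widehat\mu_2=\frac{\sum_{v\in T}\big((X_v^{(2)})^2-1\big)}{\sum_{v\in T}X_v^{(2)}},\qquad\widehat\mu=\frac{\widehat\mu_2}{\sqrt{1-\rho^2}}.$$
If the denominator vanishes, we output $\widehat k=0$. Given $T$, the denominator is $\mu_2|T\cap A|+O_P(\sqrt{|T|})$. The variables $(X_v^{(2)})^2-1-\mu_2X_v^{(2)}$ are independent, and each has mean $0$ and variance $2+\mu_2^2$, whether or not $v\in A$. Hence
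$$\widehat\mu_2-\mu_2=O_P\bigg(\frac{\sqrt{(2+\mu_2^2)k}}{\mu_2k}\bigg),$$
and so $\widehat\mu-\mu=O_P(k^{-1/2})$.

**Plugging in.** We use Le Cam's discretization device [15, Section 5.7]. Let $j=\lceil\log_4|T|\rceil$, and let $\widetilde\mu$ be the point of $\mu_\Delta+2^{-j}\{0,1,2,\dots\}$ nearest to $\widehat\mu$. Write $\widehat k(\nu)$ for the estimator of Theorem 1, run on $\mathbf X$ with assumed mean $\nu$. We output $\widehat k(\widetilde\mu)$.

Fix $\varepsilon>0$. By the two preceding steps, $j-\log_4k=O_P(1)$ and $\widetilde\mu-\mu=O_P(k^{-1/2})$. So there are a constant $t=t(\varepsilon,\Delta)$ and a nonrandom set $\mathcal M\subset[\mu_\Delta,\infty)$ with the following properties. The set $\mathcal M$ has at most $t$ points, all within $t/\sqrt k$ of $\mu$, and $\mathbb P(\widetilde\mu\notin\mathcal M)\le\varepsilon$ for large $n$.

For $\nu\in\mathcal M$, the likelihood ratio of $\mathrm{ASD}(A,\mu)$ to $\mathrm{ASD}(A,\nu)$ has second moment $e^{k(\mu-\nu)^2}\le e^{t^2}$. By Cauchy–Schwarz, Chebyshev's inequality and Theorem 1,
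$$\mathbb P_\mu\big(|\widehat k(\nu)-k|>x\sqrt k\big)\le e^{t^2/2}\,\mathbb P_\nu\big(|\widehat k(\nu)-k|>x\sqrt k\big)^{1/2}\le\frac{C\Delta^3e^{t^2/2}}x.$$
A union bound over $\mathcal M$ shows that the probability in the theorem is at most $\varepsilon+C\Delta^3te^{t^2/2}/x$ for large $n$. Let $x\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix D: Proof of Theorem 4

Let $b=\Delta-1$. Constants in this appendix may depend on $\mu$ and $\Delta$.

*Proof of (a).* Split the data as in (10), and choose $\rho$ and $\theta$ so that $\sqrt{2\log b}<\theta<\mu_1<\mu$. For $o\in V$ and $B\in\{1,\dots,n\}$, let $U(o,B)$ be the set of vertices $v$ from which there is a self-avoiding path $v=v_1,\dots,v_j=o$ with
$$X^{(1)}_{v_1}+\dots+X^{(1)}_{v_i}\ge\theta i-B\qquad\text{for all }i\le j.$$
Define
$$\widetilde k=\frac1{\mu_2}\max_{o,B}\Big(\sum_{v\in U(o,B)}X_v^{(2)}-\sqrt{6|U(o,B)|\log n}\Big).$$

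The sets $U(o,B)$ are independent of $\mathbf X^{(2)}$. So with probability at least $1-2/n$, each of the $n^2$ sums is within $\sqrt{6|U|\log n}$ of its conditional mean $\mu_2|U\cap A|$. On this event, every $U=U(o,B)$ satisfies
$$0\le k-\widetilde k\le|A\setminus U|+\frac2{\mu_2}\sqrt{6|U|\log n}.\tag{11}$$

Fix $o\in A$, and let $\gamma=2(\mu_1-\theta)$. For $v\in A$, fix a path from $v$ to $o$ inside $A$. Along this path, $\exp\big(-\gamma\sum_{l\le i}(X^{(1)}_{v_l}-\theta)\big)$ is a martingale with mean $1$. The maximal inequality gives $\mathbb P(v\notin U)\le e^{-\gamma B}$.

If $v\in U\setminus A$, then its path begins with some number $i\ge1$ of vertices outside $A$, followed by a vertex of $A$. There are at most $k\Delta b^{i-1}$ such initial segments. Each has sum at least $\theta i-B$ with probability at most $e^{\theta B-\theta^2i/2}$. Since $be^{-\theta^2/2}<1$, we obtain $\mathbb E|U|\le Cke^{\theta B}$.

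The right side of (11) thus has expectation at most $ke^{-\gamma B}+C\sqrt{ke^{\theta B}\log n}$. Take
$$B=\Big\lceil\frac{\log(k/\log n)}{\theta+2\gamma}\Big\rceil\in\{1,\dots,n\},\qquad\kappa=\frac\gamma{\theta+2\gamma}.$$
The expectation is then at most $Ck\,(\log n/k)^\kappa$, and Markov's inequality completes the proof. ∎

*Proof of (b).* We first recall a standard estimate for branching random walks (cf. [16]). Consider a $b$-ary tree with independent $N(0,1)$ observations. For a vertex $v$ at depth $j$, let $S_v$ be the sum of the observations on the path to $v$, excluding the root. Put
$$w_v=b^{-j}e^{\mu S_v-j\mu^2/2},\qquad W_j=\sum_{v\text{ at depth }j}w_v.$$
Then $W_j$ is the likelihood ratio for a uniformly random anomalous path of $j$ vertices below the root.

Given the first $j$ levels, $W_{j+1}-W_j$ has mean $0$ and variance at most $e^{\mu^2}\sum_vw_v^2$. Choose $p\in(1,2]$ with $p\mu^2/2<\log b$. Using $\|w\|_2\le\|w\|_p$ and Jensen's inequality,
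$$\mathbb E|W_{j+1}-W_j|\le e^{\mu^2/2}\Big(\mathbb E\sum_vw_v^p\Big)^{1/p}=e^{\mu^2/2}\zeta^j,\qquad\zeta=\big(b^{-1}e^{p\mu^2/2}\big)^{(p-1)/p}<1.\tag{12}$$

Fix an integer $J>H^2$, and choose $\eta>0$ with $b^\eta\zeta<1$. For large $h$, let $i=\lfloor\eta h\rfloor$, and let $G$ be the complete $b$-ary tree of depth $i+Jh$. For $j\in\{h,Jh\}$, define a random anomaly $A_j$. It consists of all vertices of depth at most $i$, together with an independent, uniformly random descending path of $j$ vertices below each vertex of depth $i$.

The set $A_j$ is connected, and its size is nonrandom and lies between $b^i(j+1)$ and $b^i(j+2)$. Since $n\le b^{i+Jh+1}$, both sizes are at least $n^c$ for some constant $c>0$. Their ratio tends to $J>H^2$. The two intervals $[\,|A_j|/H,\ H|A_j|\,]$ are therefore disjoint for large $h$.

The two laws of $\mathbf X$ agree on the vertices of depth at most $i$, and they are products over the $b^i$ subtrees below. By (12), their total variation distance is at most
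$$b^i\,\mathbb E|W_{Jh}-W_h|\le C(b^\eta\zeta)^h\longrightarrow0.$$
Hence, under one of the two laws, any estimator misses the corresponding interval with probability at least $1/2-o(1)$. The same then holds for some fixed anomaly in the support of the corresponding $A_j$. ∎
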